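# ONE SHIFT IDENTITY: A SHORT CONVERGENCE PROOF FOR SGIQ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SGIQ trains a variational quantum circuit (VQC) by using the parameter-shift rule (PSR) on $k$ coordinates and simultaneous perturbation stochastic approximation (SPSA) on the rest. Its convergence theorem was proved through a multivariate Taylor expansion, a count of fourth moments, a covariance calculation, and a descent estimate. We give a shorter, self-contained proof. The trigonometric identity behind PSR writes a perturbed circuit output as a product with one random sign in each factor, and both SPSA moments can be read off this product. One descent inequality then yields both parts of the theorem, for exact and for finite-shot outputs. No hypothesis is added. The admissible step size grows from $1/(4L_g)$ to $1/L_g$, and the coefficient of the bias term falls from $3$ to $1-L_g\eta$.

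## 1 INTRODUCTION

Training a VQC requires gradients that are estimated from measurements. PSR is unbiased but needs two circuits for each of the $d$ parameters (Mitarai et al., 2018; Schuld et al., 2019). SPSA needs two circuits for each random direction, but it is biased and noisy (Spall, 1992). The SGIQ algorithm of Anonymous (2026), hereafter the *source paper*, combines them. Theorem 1 of that paper bounds the average squared gradient along a run and identifies the leading coefficients of the bias and the variance. Its proof splits each SPSA error into a mixing term, a Taylor remainder, and shot noise, and computes their joint moments.

*Does the theorem need this splitting?* It does not. At a perturbed point, the circuit output is a product of operators applied to the unperturbed output, and each operator is affine in a single random sign. The SPSA mean is therefore a product of means. The variance is at most the second moment, in which the sign multiplying the difference quotient squares to one.

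Several earlier works supply ideas that we use. The product expansion of a Pauli-rotation circuit appears in Koczor & Benjamin (2020), who use it to build classical surrogates. Ohzeki (2026) computes the exact SPSA mean on each Fourier mode by factoring over the signs. Our Eq. 10 is his Pauli-rotation formula written with derivatives. His variance formula, which also uses the standard cancellation $\Delta_j^2=1$, concerns a single mode. Bird et al. (2018) expand the SPSA moments for smooth functions. Qin (2026) and Coyle et al. (2026) prove finite-shot convergence results for related estimators. Our descent lemma is a variant of that of Ajalloeian & Stich (2020), which already allows step size $1/L_g$ with bias coefficient one. We use none of these results without proof.

Our contributions are the following. First, we obtain every circuit estimate that the theorem needs from one identity. Second, we prove both parts of the theorem, in slightly stronger form, from one descent statement. Third, in an appendix that the proof does not use, we give explicit constants for the remainders.

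## 2 PRELIMINARIES

A *circuit output* is a function $f(\boldsymbol\theta)=\mathrm{Tr}[O\,U(\boldsymbol\theta)\rho_0U^\dagger(\boldsymbol\theta)]$ on $\mathbb R^d$, where $\rho_0$ is a state and $O$ is Hermitian with $\|O\|_{\mathrm{op}}\le M$. Each $\theta_p$ occurs in exactly one gate $e^{-i\theta_pP_p/2}$, with $P_p^2=I$. In particular, $|f|\le M$.

A measured output $\widehat f$ averages $N_{\mathrm{sh}}$ fresh outcomes in $[-M,M]$. Given the evaluation points, measured outputs are thus independent and unbiased, with variance at most $\nu:=M^2/N_{\mathrm{sh}}$. In the *ideal* setting, $\widehat f=f$ and $\nu:=0$.

For a radius $c>0$ and a uniform $\boldsymbol\Delta\in\{-1,1\}^d$, let

$$
D:=\frac{f(\boldsymbol\theta+c\boldsymbol\Delta)-f(\boldsymbol\theta-c\boldsymbol\Delta)}{2c},
$$

and let $\widehat D$ be the same quotient of measured outputs. The SPSA estimate of $\partial_jf$ is $\Delta_j\widehat D$. Vector norms are Euclidean.

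## 3 SHIFT STRUCTURE IN VQCS

### 3.1 The shift identity

Since $e^{-ixP_p/2}=\cos(x/2)I-i\sin(x/2)P_p$, the function $x\mapsto f(\boldsymbol\theta+x\boldsymbol e_p)$ is a linear combination of $1$, $\cos x$, and $\sin x$. Matching its value and first two derivatives at zero gives

$$
f(\boldsymbol\theta+x\boldsymbol e_p)=\big(1+(1-\cos x)\,\partial_p^2+\sin x\,\partial_p\big)f(\boldsymbol\theta).\tag{1}
$$

Differentiating three times at $x=0$ gives $\partial_p^3f=-\partial_pf$. Taking $x=\pm\pi/2$ gives PSR:

$$
\partial_pf(\boldsymbol\theta)=\tfrac12\big[f(\boldsymbol\theta+\tfrac\pi2\boldsymbol e_p)-f(\boldsymbol\theta-\tfrac\pi2\boldsymbol e_p)\big].\tag{2}
$$

Translations commute with derivatives, so both identities can be iterated. Iterating Eq. 2 bounds every partial derivative of $f$, of any order, by $M$. Applying Eq. 1 once in each coordinate gives

$$
f(\boldsymbol\theta+c\boldsymbol\Delta)=\prod_{p=1}^d\big(1+u\,\partial_p^2+\Delta_p\sin c\;\partial_p\big)f(\boldsymbol\theta),\qquad u:=1-\cos c.\tag{3}
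$$

### 3.2 From the shift identity to SPSA moments

The bias coefficient of the source paper is $\beta_j[f]:=\frac16\big(3\sum_{p}\partial_j\partial_p^2f-2\partial_j^3f\big)$.

**Lemma 1 (SPSA moments).** *With constants depending only on $d$ and $M$,*

$$
\mathbb E[\Delta_j\widehat D]=\partial_jf+c^2\beta_j[f]+\mathcal O(c^4),\qquad
\mathrm{Var}(\Delta_j\widehat D)\le\|\nabla f\|^2+\frac{\nu}{2c^2}+\mathcal O(c^2).
$$

The first claim comes from averaging Eq. 3 against $\Delta_j$, and the second from its odd part. The proof is in Appendix A.1.

## 4 CONVERGENCE OF SGIQ

### 4.1 Gradient estimator

Let $i$ index the circuits of a mini-batch, one for each sample and measurement group. The mini-batch gradient is $\boldsymbol g=\sum_i\lambda_i\nabla f_i$, where the chain-rule weights $\lambda_i$ come from the forward pass. SGIQ draws $m$ independent directions for each circuit and forms

$$
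\bar g_j=\frac1m\sum_{r=1}^m\sum_i\lambda_i\,\Delta_j^{(i,r)}\widehat D^{(i,r)}.\tag{4}
$$

It then selects a set $\mathcal S$ of $k$ coordinates, for instance those with the largest $|\bar g_j|$. Using fresh shots for these coordinates, it returns

$$
\widetilde g_j=\begin{cases}\frac12\sum_i\lambda_i\big[\widehat f_i(\boldsymbol\theta+\frac\pi2\boldsymbol e_j)-\widehat f_i(\boldsymbol\theta-\frac\pi2\boldsymbol e_j)\big],&j\in\mathcal S,\\[2pt] \bar g_j,&j\notin\mathcal S.\end{cases}
$$

### 4.2 Theoretical guarantees

**Setting.** From a fixed $\boldsymbol\theta_0$, the iteration is $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\eta\widetilde{\boldsymbol g}_t$, with a fresh mini-batch at each step. We write $\mathbb E_t$ for expectation given the history before step $t$. At each step, define

$$
\|\Gamma\|_F^2:=\sum_i\lambda_i^2\|\nabla f_i\|^2,\qquad s:=\frac{M^2}{2}\sum_i\lambda_i^2,\qquad\bar\beta_j:=\sum_i\lambda_i\beta_j[f_i].
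$$

In the ideal setting, $s:=0$. Thus $\frac\nu2\sum_i\lambda_i^2=s/N_{\mathrm{sh}}$ in both settings.

We keep two conventions of the source paper (its Appendix B.1). Shot noise in the forward pass is part of $\boldsymbol g_t$, so it is counted in $\sigma_{\mathcal B}^2$ below. Constants in $\mathcal O(\cdot)$ may depend on $d$, $M$, and the size of the weights, which we measure by a bound $\Lambda$ on $\sum_i|\lambda_i|$. The next two assumptions are Assumptions 2 and 3 of that paper.

**Assumption 1 (Predictable selection).** *Given the history, the mini-batch, and the forward pass, the set $\mathcal S_t$ is independent of the directions and shots in Eq. 4.*

**Assumption 2 (Objective and sampling).** *The objective satisfies $\mathcal J\ge\mathcal J_\star$ and has an $L_g$-Lipschitz gradient. There are finite constants $\sigma_{\mathcal B},\bar G,\bar s,B_\beta$ such that, at every step,*

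$$
\mathbb E_t\boldsymbol g_t=\nabla\mathcal J(\boldsymbol\theta_t),\qquad\mathbb E_t\|\boldsymbol g_t-\nabla\mathcal J(\boldsymbol\theta_t)\|^2\le\sigma_{\mathcal B}^2,
$$

$$
\|\Gamma\|_F^2\le\bar G,\qquad s\le\bar s,\qquad\sum_{j\notin\mathcal S}\bar\beta_j^2\le(d-k)B_\beta^2.
$$

Let $\Delta_{\mathcal J}:=\mathcal J(\boldsymbol\theta_0)-\mathcal J_\star$. In the next lemma, the error $\boldsymbol b_t$ may be random and may depend on the mini-batch. This is what lets one statement cover both parts of the theorem.

**Lemma 2 (Descent).** *Let Assumption 2 hold and let $0<\eta\le1/L_g$. Suppose that $\widetilde{\boldsymbol g}_t=\boldsymbol g_t+\boldsymbol b_t+\boldsymbol n_t$ for every $t$, where*

$$
\mathbb E\|\boldsymbol b_t\|^2\le F,\qquad\mathbb E\|\boldsymbol n_t\|^2\le V,\qquad\mathbb E[\boldsymbol n_t\mid\boldsymbol\theta_t,\boldsymbol g_t,\boldsymbol b_t]=0.
$$

*Then, for every $T\ge1$,*

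$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal J(\boldsymbol\theta_t)\|^2\le\frac{2\Delta_{\mathcal J}}{\eta T}+L_g\eta\Big[V+\big(\sigma_{\mathcal B}+\sqrt F\big)^2\Big]+(1-L_g\eta)F.\tag{5}
$$

**Theorem 1 (Convergence of SGIQ).** *Let Assumption 2 hold and let $0<\eta\le1/L_g$.*

*(i) Under Assumption 1, Eq. 5 holds with $F=F(k)$ and $V=V(k)$. Here $F(k)$ is the supremum of the squared conditional bias of $\widetilde{\boldsymbol g}_t$ along the run, and*

$$
F(k)\le(d-k)\,c^4B_\beta^2+\mathcal O\big((d-k)c^6\big),\tag{6}
$$

$$
V(k)=\frac{d-k}{m}\Big(\bar G+\frac{\bar s}{N_{\mathrm{sh}}c^2}\Big)+\frac{k\bar s}{N_{\mathrm{sh}}}+\mathcal O\Big(\frac{(d-k)c^2}{m}\Big).\tag{7}
$$

*(ii) For an arbitrary selection rule, Eq. 5 holds with $V=0$ and $F=e^2:=\sup_t\mathbb E_t\|\widetilde{\boldsymbol g}_t-\boldsymbol g_t\|^2$. Given the history, the mini-batch, and the forward pass, this error satisfies*

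$$
\mathbb E\|\widetilde{\boldsymbol g}-\boldsymbol g\|^2=\mathbb E\|\bar{\boldsymbol g}-\boldsymbol g\|^2-\mathbb E\sum_{j\in\mathcal S}\big[(\bar g_j-g_j)^2-\sigma_{\mathrm P,j}^2\big],\tag{8}
$$

*where $\sigma_{\mathrm P,j}^2\le\bar s/N_{\mathrm{sh}}$ is the shot variance of the $j$th PSR estimate.*

Restricting to $\eta\le1/(4L_g)$ and replacing $1-L_g\eta$ by the larger number $3$ gives both parts of Theorem 1 of the source paper. Eq. 8 is the error identity to which its part (ii) refers. The proofs are in Appendices A.2 and A.3.

### 4.3 Comparison with existing arguments

The source paper contains the only earlier proof of the theorem that we know. Table 1 lists the steps that are removed.

Table 1: Steps of the two proofs.

| Step | Source paper (B.1–B.3, B.7) | This paper |
|---|---|---|
| Expansion | Multivariate Taylor expansion with a third-derivative tensor | The identity that proves PSR, iterated |
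| Bias | Pairings of four signs, with an overcounting correction | A product of means |
| Variance | Three error terms and a covariance that uses fourth moments again | $(\Delta_j\widehat D)^2=\widehat D^2$ |
| Descent | A descent estimate, then a separate bias and variance reduction for each part | One inequality, with $\boldsymbol n_t=0$ for part (ii) |

A proof could also be assembled from the literature. The bias bound of Qin (2026) does not identify $\beta_j$, so one would expand the multipliers of Ohzeki (2026) and sum over Fourier modes. Variances do not add over modes, so one would take the variance from Qin, whose analysis rests on a Lipschitz bound for the Hessian. One would then convert these moments to the oracle model of Ajalloeian & Stich (2020). That route analyzes the circuit twice, in two different representations. Here Eq. 3 gives both moments, with no Fourier decomposition and no Hessian estimate.

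Some of the saving comes from bounding the variance instead of computing it. We do not recover the negative term in the source paper's variance formula (its Eq. 9). Its convergence theorem discards that term as well.

## 5 CONCLUSION

The convergence theorem of SGIQ follows from the identity behind PSR and one descent inequality. The argument covers exact and finite-shot outputs, as well as predictable and arbitrary selection. It requires shot errors to be centered given the direction, and it allows their distribution to depend on that direction.

## A Proofs of the moment, descent, and convergence results

We may take $c\le1$ in the expansions. For $c>1$, the quotient $D$ and all derivatives of $f$ are bounded by $M$, so the remainder terms alone cover the bias and $\mathbb ED^2$.

### A.1 Proof of Lemma 1

Given $\boldsymbol\Delta$, the quotient $\widehat D$ has mean $D$ and variance at most $\nu/(2c^2)$. The symmetry $\boldsymbol\Delta\mapsto-\boldsymbol\Delta$ and the identity $\Delta_j^2=1$ therefore give

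$$
\mathbb E[\Delta_j\widehat D]=\frac1c\,\mathbb E[\Delta_jf(\boldsymbol\theta+c\boldsymbol\Delta)],\qquad\mathrm{Var}(\Delta_j\widehat D)\le\mathbb E\widehat D^2\le\mathbb ED^2+\frac{\nu}{2c^2}.\tag{9}
$$

*Mean.* Multiply the $j$th factor of Eq. 3 by $\Delta_j$ and average the independent factors separately:

$$
\mathbb E[\Delta_j\widehat D]=\frac{\sin c}{c}\prod_{p\ne j}(1+u\,\partial_p^2)\,\partial_jf.\tag{10}
$$

Since $\sin c/c=1-c^2/6+\mathcal O(c^4)$ and $u=c^2/2+\mathcal O(c^4)$, this equals

$$
\partial_jf+c^2\Big(\frac12\sum_{p\ne j}\partial_p^2\partial_jf-\frac16\partial_jf\Big)+\mathcal O(c^4).
$$

The bracket is $\beta_j[f]$, because $\partial_j^3f=-\partial_jf$.

*Second moment.* Multiply out Eq. 3. Terms with an even number of signs cancel in $D$. Each remaining term, other than the terms $\Delta_p\sin c\,\partial_pf$, contains $u\sin c$ or $\sin^3c$ and is $\mathcal O(c^3)$. Hence $D=\langle\boldsymbol\Delta,\nabla f\rangle+\mathcal O(c^2)$, and so $\mathbb ED^2=\|\nabla f\|^2+\mathcal O(c^2)$. Insert this in Eq. 9. □

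### A.2 Proof of Lemma 2

Write $a:=L_g\eta\le1$, $v:=V+(\sigma_{\mathcal B}+\sqrt F)^2$, and $\boldsymbol G:=\nabla\mathcal J(\boldsymbol\theta_t)$, and drop the index $t$ from the other vectors. Since $\nabla\mathcal J$ is Lipschitz, the iterates are square integrable by induction, so all expectations below are finite.

In $L^2$, the vector $\boldsymbol n$ is orthogonal to $\boldsymbol G$, $\boldsymbol g$, and $\boldsymbol b$, and the vector $\boldsymbol g-\boldsymbol G$ is orthogonal to $\boldsymbol G$. With the triangle inequality in $L^2$, this gives

$$
\begin{aligned}
\mathbb E\|\widetilde{\boldsymbol g}-\boldsymbol G\|^2&=\mathbb E\|\boldsymbol n\|^2+\mathbb E\|(\boldsymbol g-\boldsymbol G)+\boldsymbol b\|^2\le v,\\
-2\,\mathbb E\langle\boldsymbol G,\widetilde{\boldsymbol g}\rangle&=\mathbb E\big[\|\boldsymbol b\|^2-\|\boldsymbol G\|^2-\|\boldsymbol G+\boldsymbol b\|^2\big]\le F-\mathbb E\|\boldsymbol G\|^2.
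\end{aligned}
$$

By smoothness,

$$
\begin{aligned}
\frac2\eta\big[\mathcal J(\boldsymbol\theta_{t+1})-\mathcal J(\boldsymbol\theta_t)\big]&\le-2\langle\boldsymbol G,\widetilde{\boldsymbol g}\rangle+a\|\widetilde{\boldsymbol g}\|^2\\
&=a\big(\|\widetilde{\boldsymbol g}-\boldsymbol G\|^2-\|\boldsymbol G\|^2\big)-2(1-a)\langle\boldsymbol G,\widetilde{\boldsymbol g}\rangle.
\end{aligned}
$$

The right side has expectation at most $av+(1-a)F-\mathbb E\|\boldsymbol G\|^2$. Average over $t<T$ and use $\mathcal J(\boldsymbol\theta_T)\ge\mathcal J_\star$. □

### A.3 Proof of Theorem 1

(i) Condition on the history, the mini-batch, the forward pass, and $\mathcal S_t$. By Assumption 1, conditioning on $\mathcal S_t$ does not change the law of the summands in Eq. 4. Let $\boldsymbol b_t$ be the conditional mean of $\widetilde{\boldsymbol g}_t-\boldsymbol g_t$, and let $\boldsymbol n_t:=\widetilde{\boldsymbol g}_t-\boldsymbol g_t-\boldsymbol b_t$. The conditioning determines $\boldsymbol\theta_t$, $\boldsymbol g_t$, and $\boldsymbol b_t$, so $\boldsymbol n_t$ is centered as Lemma 2 requires.

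For $j\in\mathcal S_t$, Eq. 2 gives $b_{t,j}=0$, and the variance is $\sigma_{\mathrm P,j}^2\le\frac\nu2\sum_i\lambda_i^2\le\bar s/N_{\mathrm{sh}}$. For $j\notin\mathcal S_t$, the summands in Eq. 4 are independent, so Lemma 1 gives

$$
b_{t,j}^2=c^4\bar\beta_j^2+\mathcal O(c^6),\qquad\mathrm{Var}(\bar g_j)\le\frac1m\Big(\bar G+\frac{\bar s}{N_{\mathrm{sh}}c^2}+\mathcal O(c^2)\Big).
$$

Summing over $j$ yields Eqs. 6 and 7, and Lemma 2 applies.

(ii) Apply Lemma 2 with $\boldsymbol b_t=\widetilde{\boldsymbol g}_t-\boldsymbol g_t$ and $\boldsymbol n_t=0$. For Eq. 8, note that $\widetilde{\boldsymbol g}$ and $\bar{\boldsymbol g}$ differ only on $\mathcal S$. There each squared SPSA error is replaced by a squared PSR error, whose conditional mean is $\sigma_{\mathrm P,j}^2$ because its shots are fresh. □

## B Explicit remainder constants

This appendix is not needed for Theorem 1. It shows that the remainder constants are polynomial in $d$, although Eq. 3 has $3^d$ terms.

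**Proposition 1 (Remainders).** *For every $c>0$, the remainders in Eqs. 6 and 7 can be taken to be, respectively,*

$$
\tfrac18\Lambda^2M^2d^3\,(d-k)c^6\qquad\text{and}\qquad2\Lambda^2M^2d^2\,\frac{(d-k)c^2}{m}.
$$

*Proof.* **Bias.** Put $q:=d-1$ and $\psi(x):=\prod_{p\ne j}(1+x\partial_p^2)\,\partial_jf(\boldsymbol\theta)$. For $x\in[0,2]$, Eq. 1 shows that each factor acts as an average of two translations. On this interval, therefore,

$$
|\psi|\le M,\qquad|\psi'|\le qM,\qquad|\psi''|\le q(q-1)M.
$$

The mean in Eq. 10 is $\mu_j:=\frac{\sin c}c\psi(u)$, and $\beta_j[f]=\psi'(0)/2-\psi(0)/6$. Since $u\le c^2/2$ and $|\sin c/c-1|\le c^2/6$, both $|\mu_j-\partial_jf|$ and $c^2|\beta_j[f]|$ are at most $dMc^2/2$. Moreover,

$$
\begin{aligned}
\mu_j-\partial_jf-c^2\beta_j[f]={}&\Big(\frac{\sin c}c-1+\frac{c^2}6\Big)\psi(u)-\frac{c^2}6\big(\psi(u)-\psi(0)\big)\\
&+\big(\psi(u)-\psi(0)-u\psi'(0)\big)+\Big(u-\frac{c^2}2\Big)\psi'(0).
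\end{aligned}
$$

The absolute value of this sum is at most

$$
Mc^4\Big(\frac1{120}+\frac q{12}+\frac{q(q-1)}8+\frac q{24}\Big)\le\frac{d^2Mc^4}8.
$$

Summing with the weights $\lambda_i$ and factoring a difference of squares gives, for $j\notin\mathcal S_t$,

$$
b_{t,j}^2-c^4\bar\beta_j^2\le\frac{\Lambda d^2Mc^4}{8}\cdot\Lambda dMc^2.
$$

This proves the first claim.

**Variance.** Since $\sum_i\lambda_i^2\le\Lambda^2$, it suffices to show that $\mathbb ED^2\le\|\nabla f\|^2+2d^2M^2c^2$. Put $z:=dc^2$. If $z>1$, then $D^2\le M^2/c^2\le d^2M^2c^2$.

Now let $z\le1$. By Eq. 3 and the averaging property above,

$$
D=\sum_{|I|\text{ odd}}\alpha_I\prod_{p\in I}\Delta_p,\qquad|\alpha_I|\le Mc^{|I|-1},\qquad\alpha_{\{j\}}=\mu_j.
$$

The sign products are orthonormal, so $\mathbb ED^2=\sum_I\alpha_I^2$. The singletons contribute at most $\|\nabla f\|^2+d^2M^2c^2$, because $\mu_j^2-(\partial_jf)^2\le2M\cdot dMc^2/2$. The other sets contribute at most

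$$
\frac{M^2}{c^2}(\sinh z-z)\le\frac{M^2z^2}{c^2}=d^2M^2c^2.\qquad\square
$$
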